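# On Sampling Instead of Hashing: One Priority Sample for Approximate Frequency Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Recurrence Priority Sampling (RPS), a reservoir scheme for insertion-only streams in arbitrary, fixed order. It never hashes a label and only tests labels for equality. On a stream of length $m$, with a parameter $k\ge\log_2 m$, it holds $O(k\log^2 m)$ stream elements with high probability. This one sample gives unbiased estimates of every frequency moment $F_p$, on any suffix of the stream. The relative variance is $O(1/k)$ for $0\le p\le2$ and $O_p(F_0^{1-2/p}/k)$ for $p>2$. To our knowledge, the best earlier equality-only method for $F_2$ stores order $\sqrt{F_0}$ elements.

The sample is also universal. Any $P$-pass, $s$-bit algorithm for a label-invariant frequency problem can be simulated from a sample with $k=Ps\,(\varepsilon^{-1}\log m)^{O(1)}$, up to a $1\pm O(\varepsilon)$ perturbation of the frequencies and their tail counts. Without the perturbation, we prove that hashing can be exponentially stronger.

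Two applications follow. The global clustering coefficient of a graph without isolated edges can be estimated to additive error $\varepsilon$ in one pass with $O((\varepsilon^{-2}+\log m)\log^2m)$ words. For streams of sets that support counting, membership tests and sampling, such as high-dimensional boxes, the moments $0\le p\le2$ can be estimated with polylogarithmic space and polylogarithmically many such operations per set.

## 1. Introduction

A stream that is too large to store is usually summarized by a sample or by a sketch. A sample consists of actual stream elements, so it can answer questions that nobody anticipated. A sketch hashes the labels into counters, and for some statistics it has appeared to be far more efficient. The standard example is the second frequency moment, which in a graph stream determines the number of wedges. Alon, Matias and Szegedy [3] estimate it from about $\sqrt n$ sampled elements, for $n$ distinct labels, or from a constant number of hashed counters.

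Ahmed, Duffield, Willke and Rossi [1] proposed Graph Priority Sampling (GPS) as a general-purpose sample for graph streams. Its key feature is feedback: the weight of an edge depends on how that edge meets the current sample. They proved that their estimators stay unbiased under feedback, and asked how priorities should be set to minimize variance. Their rule optimizes one step at a time. This leaves open how accurate a general-purpose sample can be, and whether feedback can close the gap to sketches.

We show that, for approximate frequency statistics, feedback closes the gap up to polylogarithmic factors. We make two changes to GPS. An element is judged by the matching elements that arrive *after* it, which can be counted exactly. It also competes only with *younger* elements that have a similar count.

**Contributions.** Throughout, streams are insertion-only and fixed in advance, and accuracy guarantees hold for each fixed query.

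- *Framework.* RPS has one parameter and needs no knowledge of the statistic. Its estimators, and their products over distinct elements, are unbiased (Theorem 1).
- *Variance Analysis.* One inequality bounds the variance for every label at every frequency scale (Theorem 2). It gives all moments in space that is optimal, for constant accuracy, up to polylogarithmic factors (Theorem 3).
- *Wedges and Triangles.* For graphs with at least half as many wedges as edges, RPS estimates the clustering coefficient to constant additive error in polylogarithmic space (Theorem 4). The published one-pass bounds that we know are polynomial.
- *Set Streams.* RPS can insert an exponentially large set without listing it, given counting, membership and sampling oracles (Theorem 5).
- *Universality.* Up to a small perturbation of the frequency vector, the sample simulates any streaming algorithm for a label-invariant frequency problem (Theorem 6). The perturbation is necessary (Theorem 8).

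Section 6 discusses related work, and Section 7 concludes. All proofs are in Section 8.

## 2. Antecedents

**Priority Sampling.** Priority sampling [17] retains the elements of highest random priority and reweights them using a random threshold. GPS [1] adds feedback and proves unbiasedness for products of estimators taken at different times. Ahmed and Duffield [2] let weights change while an edge is stored. Theorem 1 is the analogue of these unbiasedness results for our eviction rule.

**Competition with Younger Elements.** Keeping an element while its priority is among the top $k$ of all later elements is a standard device for sliding windows [4]. Reweighting by the inclusion probability conditional on those competitors is Cohen's HIP estimator [16]. We apply both ideas within classes whose membership changes over time.

**Counting Forward.** Sampling a position and counting the later copies of its label is the sampling estimator of [3]. Pick-and-drop sampling [9] finds heavy labels for $F_p$, $p\ge3$, by dropping samples that do not recur soon enough.

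The closest algorithm to ours is that of Jayaram, Woodruff and Zhou [21]. It finds $L_p$ heavy hitters, including $p=2$, by sampling counters and evicting small ones among counters of similar age. Both [9] and [21] pass from heavy labels to moments by subsampling the label universe, which uses hashing. RPS needs no such step.

## 3. Recurrence Priority Sampling

### 3.1 Framework

**Notation and Problem Definition.** The stream is a sequence of labels $x_1,\dots,x_m$, with $m\ge2$. Each element may carry attributes. A query at time $t$ concerns a *window* $[t_0,t]$, where $t_0$ is chosen at query time. Let $f_v$ be the frequency of label $v$ in the window, and put
$$F_p=\sum_{v:f_v>0}f_v^p,\qquad Q(d)=\sum_v\min\{f_v,d\}^2 .$$
For $i\le t$, the *count* of element $i$ is
$$c_i(t)=\#\{j\in[i,t]:x_j=x_i\},$$
and its *class* is $\lfloor\log_2c_i(t)\rfloor$. The occurrences of $v$ in the window have counts $1,2,\dots,f_v$.

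An algorithm is *equality-only* if all it learns about an arriving label is which stored labels it equals.

**Algorithm and Intuition.** Suppose one label occurs $\sqrt m$ times among $m$ singletons. It carries half of $F_2$, yet a small uniform sample misses it.

The gaps between its occurrences have total length $O(m)$, however. If an element survives to age $g$ with probability about $k/g$, then some occurrence is likely to survive until the next one. At that moment it changes class and stops competing with the singletons. RPS applies this mechanism at every frequency scale.

### 3.2 Algorithm Description & Properties

A stored *record* consists of a stream element, its arrival time, its count, a random *level* $\gamma_i$ and a *toll* $a_i$.

> **Algorithm 1: RPS($k$).** When $x_t$ arrives:
>
> 1. Increment the count of every stored record with label $x_t$.
> 2. Store record $t$ with count $1$, toll $0$, and an independent level satisfying $\mathbb P(\gamma_t\ge y)=2^{-y}$ for $y=0,1,2,\dots$
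> 3. *Prune.* Visit the records from youngest to oldest. For record $i$, let $z$ be the $k$-th largest level among the younger retained records of its class, or $-1$ if there are fewer than $k$. If $\gamma_i\le z$, discard $i$. Otherwise set $a_i\leftarrow\max\{a_i,z+1\}$.

Define $\hat S_{i,t}=2^{a_i}$ if record $i$ is stored after time $t$, and $\hat S_{i,t}=0$ otherwise.

Step 3 may also be run only at a fixed set of *pruning times*. We always assume that $k\ge2$ and that there are at most $2^k$ pruning times. The latter holds if $k\ge\log_2m$.

**(S1) Equality Only.** Labels are used only in the equality tests of Step 1.

**(S2) Small Sample.** After pruning, at most $k$ records share both a class and a level. With probability at least $1-\delta$, all levels are below $\lceil\log_2(m/\delta)\rceil$. In that case every pruned sample has size at most
$$k\,(1+\log_2f_{\max})\,\lceil\log_2(m/\delta)\rceil ,$$
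where $f_{\max}\le m$ is the largest frequency in the stream. An update takes a constant number of scans of the sample.

**(S3) All Windows.** Older records never affect younger ones. The records with $i\ge t_0$ are therefore exactly the sample obtained by starting RPS at time $t_0$.

### 3.3 Unbiased Estimation

**Theorem 1 (Product Estimators).** *For distinct $i_1,\dots,i_r$ and fixed times $t_l\ge i_l$,*
$$\mathbb E\prod_{l=1}^r\hat S_{i_l,t_l}=1 .$$
*In particular, the estimators of different elements are uncorrelated.*

We now drop the query time $t$ from the notation. Let $\phi_i$ be any fixed function of the label, attributes, arrival time and count of element $i$. By Theorem 1, $\sum_i\phi_i\hat S_i$ is unbiased for $\sum_i\phi_i$, and
$$\operatorname{Var}\sum_i\phi_i\hat S_i=\sum_i\phi_i^2\operatorname{Var}\hat S_i. \tag{1}$$
As in [1], this variance has the unbiased estimator $\sum_i\phi_i^2\hat S_i(\hat S_i-1)$.

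### 3.4 The Variance Inequality

A single element can have large variance. The next theorem shows that few occurrences of any one label do.

**Theorem 2 (Variance).** *For every stream, window, label $v$ and integer $d\ge1$,*
$$\sum_{\substack{i\in[t_0,t]\\ x_i=v,\ c_i\le d}}\operatorname{Var}\hat S_i\ \le\ \frac{88}{k}\,Q(d).$$

For example, the number of occurrences of $v$ that satisfy a predicate given after the stream is estimated with variance at most $88F_2/k$. This is the order of variance that a CountSketch row of $k$ counters [15] gives for the unfiltered frequency.

## 4. Moments, Wedges & Triangles

**Frequency Moments.** For any function $g$ with $g(0)=0$, telescoping shows that
$$\sum_{i\in[t_0,t]}\big(g(c_i)-g(c_i-1)\big)\hat S_i \tag{2}$$
is unbiased for $\sum_vg(f_v)$. Let $\hat F_p$ denote this estimator for $g(c)=c^p$, $c\ge1$.

**Theorem 3 (Moments).** *There is an absolute constant $C$ such that, on every window,*
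$$\operatorname{Var}\hat F_p\le\frac{C}{k}F_p^2\quad(0\le p\le2),\qquad \operatorname{Var}\hat F_p\le\frac{88p^2}{k}F_0^{1-2/p}F_p^2\quad(p\ge2).$$

Thus $O((\varepsilon^{-2}+\log m)\log^2m)$ records give a $(1\pm\varepsilon)$ estimate of any $F_p$ with $0\le p\le2$, with probability $0.9$. For $p>2$, the factor $F_0^{1-2/p}$ in the space is necessary for all streaming algorithms [5, 22].

**Wedges and Triangles.** Consider an edge stream of a simple graph. Each edge supplies its two endpoints as consecutive elements, so $m$ is twice the number of edges and frequencies are degrees. Windows consist of whole edges. Let $T$ and $\Lambda$ be the numbers of triangles and wedges in the window, and let $\alpha=3T/\Lambda$ be its global clustering coefficient.

We add to each record the neighborhood sampling step of Pavan et al. [25]. The record for endpoint $v$ of edge $\{u,v\}$ stores $u$, a *partner* and a flag $\beta_i$, initially $0$.

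- When an edge $\{v,w\}$ raises the count to $c$, then with probability $1/(c-1)$ the partner becomes $w$ and the flag is cleared.
- When an edge joins $u$ to the current partner, the flag is set to $1$.

These choices use independent coins. Put
$$\hat\Lambda=\sum_i(c_i-1)\hat S_i,\qquad \hat T=\sum_i(c_i-1)\beta_i\hat S_i .$$

**Theorem 4 (Clustering Coefficient).**

*(i) On every window, $\hat\Lambda$ and $\hat T$ are unbiased, with*
$$\operatorname{Var}\hat\Lambda\le88F_2^2/k,\qquad \operatorname{Var}\hat T\le88F_2^2/k+F_2^{3/2}.$$

*(ii) For $0<\varepsilon<1$ there is a one-pass equality-only algorithm with $O((\varepsilon^{-2}+\log m)\log^2m)$ words of memory and the following guarantee. For each nonempty window with at least half as many wedges as edges, it estimates $\alpha$ within $\pm\varepsilon$ with probability at least $0.9$.*

The condition in (ii) holds whenever the window has no isolated edge.

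**Set Streams.** Now let each update be a set $S\subseteq\Omega$, and let $f_v$ be the number of sets in the window that contain $v$. Following [24], we assume three oracles for the current set: its cardinality, a membership test and a uniform sample. Such sets are called *Delphic*. Boxes in a grid and the satisfying assignments of DNF terms are examples.

The oracles give no evident way to sum a hash function over $S$. An equality-only sampler does not need one.

**Theorem 5 (Set Streams).** *For a stream of $M\ge2$ Delphic sets and $0<\varepsilon<1$, there is a one-pass algorithm that stores*
$$R=O\big((\varepsilon^{-2}+\log M)\log M\,\log(M|\Omega|)\big)$$
*records. Per set, it makes $O(R\log R)$ oracle calls and does $\operatorname{poly}(R)$ other work, in expectation. For each $p\in[0,2]$ and each window of whole sets, it estimates $F_p$ within a factor $1\pm\varepsilon$ with probability at least $0.9$.*

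For boxes in $\{1,\dots,\Delta\}^D$, both space and update time are polynomial in $D$, $\log\Delta$, $\log M$ and $1/\varepsilon$.

## 5. Simulating Other Streaming Algorithms

We return to streams of single labels. For $x>0$, let $N(x)=\#\{v:f_v\ge x\}$ be the *tail count* of $f$. A frequency vector $f'$ with tail count $N'$ is *$\varepsilon$-close* to $f$ if, for all real $x>0$,
$$(1-\varepsilon)\,N\big((1+\varepsilon)x\big)\ \le\ N'(x)\ \le\ (1+\varepsilon)^2N\big(x/(1+\varepsilon)\big). \tag{3}$$
This is a variant of the relative Hausdorff approximation of degree distributions [26]. It has no additive slack, so even a single exceptionally frequent label must be preserved.

**Theorem 6 (Universality).** *Let $0<\varepsilon,\delta\le1/10$. Let $\mathcal A$ be a randomized algorithm that makes $P$ passes over a stream of at most $2m$ labels from $\{1,\dots,2m\}$ and retains $s\ge1$ bits between arrivals. Its random bits are not charged.*

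*There are a value*
$$k=Ps\,\big(\varepsilon^{-1}\delta^{-1}\log m\big)^{O(1)}$$
*and a randomized decoder of the RPS($k$) sample with the following property. For every stream of length at most $m$ and every window, the decoder's output is within total variation distance $\delta$ of the output of $\mathcal A$ on some random stream. That stream is independent of the coins of $\mathcal A$, and its frequency vector is always $\varepsilon$-close to that of the window.*

Suppose the acceptable answers to a problem depend only on the multiset of frequencies, and $\mathcal A$ solves it with probability $\pi$. Then, with probability at least $\pi-\delta$, the decoder returns an answer that is acceptable for an $\varepsilon$-close vector. The sampler depends on $\mathcal A$ only through $k$, so the problem can be chosen after the stream has passed.

For many problems the perturbation only changes the approximation factor.

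**Corollary 7 (Symmetric Norms).** *Suppose $\mathcal A$ estimates a symmetric norm of the frequency vector within $1\pm\varepsilon$ with probability $0.9$. Then a sample with $k=Ps\,(\varepsilon^{-1}\log m)^{O(1)}$ estimates that norm on each window within $1\pm O(\varepsilon)$ with probability at least $0.8$.*

The perturbation cannot be removed, for RPS or for any other equality-only method.

**Theorem 8 (A Use for Hashing).** *Consider streams of at most $m$ labels from $\{1,\dots,2m\}$ in which either $1/4$ or $3/4$ of the distinct labels have odd frequency. With hashing, one pass and $O(\log m)$ bits suffice to decide which, with probability $2/3$. A one-pass equality-only algorithm must store $\Omega(m^{1/3})$ labels, even if its other memory is unlimited.*

## 6. Related Work

**Estimation without Hashing.** Meel, Vinodchandran and Chakraborty [24] estimate $F_0$ of Delphic set streams by sampling. Their method gives a simple equality-only algorithm for distinct elements [14]. Theorems 3 and 5 obtain polylogarithmic bounds for the whole range $0\le p\le2$. We know of no earlier such bound for $F_2$ on general Delphic streams. Sketches for streams of rectangles appear in [27], and collision counting estimates $F_2$ in small space when the order is random [11].

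**Universal Sketches.** Indyk and Woodruff [19] estimate the sizes of the significant frequency levels by hashing. That approach underlies the universal sketches for sums $\sum_vg(f_v)$ [8, 10] and for symmetric norms [6]. The matching lower bounds hide insignificant levels using multiparty disjointness.

Our proof of Theorem 6 uses the same two ideas. It adds a black-box simulation of an arbitrary algorithm, and carries it out from an equality-only sample. For a single moment of an ordinary stream, hashed sketches such as [3] need fewer logarithmic factors than RPS. Near-optimal hashed algorithms for sliding windows are given in [28].

**Clustering Coefficients.** For constant clustering coefficient, and under conditions like that of Theorem 4, Jha, Seshadhri and Pinar [23] use $O(\sqrt n)$ space on $n$ vertices. Bulteau et al. [13] use $O(\sqrt m)$ space and also allow deletions.

The triangle algorithm of Jayaram and Kallaugher [20] is optimal in terms of the edge count, the triangle count and the largest numbers of triangles at an edge or a vertex. Its bound is still of order $n^{1/3}$ on a clique with $n^{1/3}$ vertices together with a path of length $n$. That graph has constant clustering coefficient, so Theorem 4 counts its triangles in polylogarithmic space. Boldrin and Seshadhri [7] study the finer problem of clustering coefficients by degree.

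## 7. Conclusion

A priority sample that uses only recurrence and age matches arbitrary streaming algorithms on approximate, label-invariant frequency problems, up to factors polynomial in $\log m$ and $1/\varepsilon$. It keeps the unbiased, retrospective estimation that motivated GPS.

The results are theoretical, and we have not optimized constants or the exponent in Theorem 6. That theorem concerns frequency vectors and does not extend to general graph statistics as stated. It remains open which graph statistics require hashing, and whether $F_2$ can be estimated from a constant number of stored labels.

## 8. Proofs of Theorems

### Proof of Theorem 1

For a pruning time $\tau\ge i$, consider the records in $(i,\tau]$ that survive the pruning at $\tau$ and have the same class as $i$ at that time. Let $z_i(\tau)$ be their $k$-th largest level, or $-1$ if there are fewer than $k$. This is defined whether or not $i$ is still stored. Put
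$$a_i(t)=1+\max_{\tau\in[i,t]}z_i(\tau),$$
where the maximum is over pruning times and an empty maximum is $-1$. Then
$$\hat S_{i,t}=2^{a_i(t)}\,\mathbf 1\{\gamma_i\ge a_i(t)\}.$$

Classes depend only on the stream. By downward induction on $i$, the toll $a_i(t)$ is therefore a function of the levels $\gamma_j$ with $j>i$. Hence
$$\mathbb E[\hat S_{i,t}\mid\gamma_j,\ j>i]=1,\qquad \mathbb E\hat S_{i,t}^2=\mathbb E\,2^{a_i(t)}. \tag{4}$$
In the product, condition on all levels younger than the oldest index. These determine every other factor, and the oldest factor has conditional mean $1$. Remove it and repeat. ∎

### Proof of Theorem 2

A *rival* of $i$ at time $\tau$ is an index in $(i,\tau]$, stored or not, with the same class as $i$ at time $\tau$. Let $\rho_i$ be the largest number of rivals of $i$ at any time in $[i,t]$. This number is not random. The theorem follows from the next two lemmas.

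**Lemma 9.** $\operatorname{Var}\hat S_{i,t}\le22\rho_i/k$.

*Proof.* If $z_i(\tau)\ge y\ge0$, then some $k$ rivals at time $\tau$ have level at least $y$. This has probability at most $\binom{\rho_i}{k}2^{-yk}\le(e\rho_i2^{-y}/k)^k$.

Put $A=2e\rho_i/k$. A union bound over at most $2^k$ pruning times gives
$$\mathbb P(a_i(t)>y)\le\min\{1,(A2^{-y})^k\}\le\min\{1,A^24^{-y}\}.$$
By (4),
$$\operatorname{Var}\hat S_{i,t}=\sum_{y\ge0}2^y\,\mathbb P(a_i(t)>y)\le\sum_{2^y\le A}2^y+\sum_{2^y>A}A^22^{-y}\le4A .$$
Finally, $8e<22$. ∎

**Lemma 10.** *Let $X$ be the set of indices $i\in[t_0,t]$ with $x_i=v$ and $c_i(t)\le d$. Then $\sum_{i\in X}\rho_i\le4Q(d)$.*

*Proof.* Note that $|X|\le d$. For $i\in X$ and $j\ge0$ with $2^j\le d$, let
$$I_{i,j}=\{\tau\in[i,t]:c_i(\tau)<2^{j+1}\}.$$
This is an interval starting at $i$. Call a label *$(i,j)$-frequent* if it occurs at least $2^j$ times in $I_{i,j}$.

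Suppose $i$ has class $j$ at time $\tau\le t$. Then $2^j\le d$ and $[i,\tau]\subseteq I_{i,j}$, so the label of every rival is $(i,j)$-frequent. Each label supplies at most $2^j$ rivals, because its occurrences have distinct counts. Therefore
$$\rho_i\le\sum_{j:\,2^j\le d}2^j\,\#\{u:u\text{ is }(i,j)\text{-frequent}\}. \tag{5}$$

Fix $j$ and a label $u$. At any time $\tau$, the indices $i\in X$ with $i\le\tau$ have distinct counts. Hence $\tau$ lies in fewer than $2^{j+1}$ of the intervals $I_{i,j}$, and these intervals contain at most $2^{j+1}f_u$ occurrences of $u$, counted with multiplicity.

It follows that $u$ is $(i,j)$-frequent for at most $\min\{2f_u,d\}$ indices $i$, and for none if $2^j>f_u$. Summing (5) gives
$$\sum_{i\in X}\rho_i\le\sum_u2\min\{f_u,d\}\sum_{j:\,2^j\le\min\{f_u,d\}}2^j\le4Q(d).\qquad∎$$

### Proof of Theorem 3

We use (1) and Theorem 2, together with the bound $Q(d)\le d^{2-p}F_p$ for $0\le p\le2$.

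*Case $p\ge1$.* The coefficients of label $v$ in (2) are at most $pf_v^{p-1}$. Taking $d=f_v$ gives
$$\operatorname{Var}\hat F_p\le\frac{88p^2}{k}\sum_{v:f_v>0}f_v^{2p-2}Q(f_v).$$
For $p\le2$ the sum is at most $F_p^2$. For $p\ge2$ it is at most $F_2F_{2p-2}$, and we apply $F_2\le F_0^{1-2/p}F_p^{2/p}$ and $F_{2p-2}\le F_p^{2-2/p}$.

*Case $0\le p<1$.* Split the occurrences of $v$ by their final class. Class $0$ has coefficient $1$ and contributes at most $88Q(1)/k\le88F_p/k$. For $p=0$ nothing else contributes.

For $p>0$, the coefficients in class $j\ge1$ are at most $2p\,2^{j(p-1)}$. Taking $d=2^{j+1}$, this class contributes at most $(88/k)\,16p^22^{jp}F_p$. Since $1-2^{-p}\ge p/2$,
$$\sum_{j:\,2^j\le f_v}16p^22^{jp}\le32f_v^p.$$
So label $v$ contributes at most $(88/k)\,33f_v^pF_p$. Sum over $v$. ∎

### Proof of Theorem 4

(i) The claims about $\hat\Lambda$ follow from (1), Theorem 2 and $Q(d)\le F_2$.

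Define partners and flags for all elements, whether or not they remain stored. The variables $Y_i=(c_i-1)\beta_i$ are independent of one another and of the levels.

Let $T_i$ count the triangles whose first edge is the edge of element $i$ and whose second edge meets it at $x_i$. Then $\sum_iT_i=T$. The partner is uniform among the $c_i-1$ later edges at $x_i$, so $\mathbb EY_i=T_i$.

By Theorem 1, the terms $Y_i\hat S_i$ have means $T_i$ and are uncorrelated. Since $0\le Y_i\le f_{x_i}$,
$$\operatorname{Var}(Y_i\hat S_i)\le(1+\operatorname{Var}\hat S_i)\,\mathbb EY_i^2\le f_{x_i}T_i+f_{x_i}^2\operatorname{Var}\hat S_i.$$
Sum over $i$, using Theorem 2, $f_v\le\sqrt{F_2}$ and $T\le F_2$.

(ii) We may assume $\varepsilon\ge1/m$, since otherwise the whole stream fits in memory. Take $k=\max\{2,\lceil\log_2m\rceil\}$. Store the last $k^2$ edges, which answers short windows exactly. For longer windows $F_2\ge k^2$, so both variances in (i) are at most $89F_2^2/k$.

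The hypothesis gives $F_2=2\Lambda+F_1\le6\Lambda$. Average $\lceil C'/(k\varepsilon^2)\rceil$ independent copies, for a large constant $C'$. By Chebyshev's inequality, both averages have error at most $\varepsilon\Lambda/10$ with probability at least $0.95$. As $\alpha\le1$, the ratio $3\hat T/\hat\Lambda$ of the averages is then within $\varepsilon$ of $\alpha$.

By (S2), all copies together respect the stated memory bound with probability at least $0.95$. Abort if they do not. ∎

### Proof of Theorem 5

Imagine listing each set in an independent, uniformly random order, and run RPS with one pruning after each set. The listed stream has length at most $M|\Omega|$, and its frequencies are at most $M$. Take $k=\Theta(\varepsilon^{-2}+\log M)$. Conditionally on the orders, Theorem 3 gives the accuracy and (S2) gives the size, each with probability at least $0.95$. We abort if the size bound is exceeded.

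It remains to process a set $S$ without listing it. Update the old counts by membership tests. All $|S|$ new records have class $0$ and are younger than all old records, so they are visited first during pruning.

While the current threshold is $z$, each new record survives independently with probability $2^{-(z+1)}$. We can therefore jump to the next survivor with one geometric random variable, which takes expected time polynomial in $z+2$ [12]. That survivor receives toll $z+1$, and its level is $z+1$ plus an independent copy of $\gamma_1$. We stop when the jumps pass position $|S|$.

If $r$ new records survive, their labels are a uniform ordered sample of $r$ distinct elements of $S$. Sampling with rejection of repeats finds them in at most $r(1+\ln r)$ expected calls. Finally, prune the old records. ∎

### Proof of Theorem 6

We first build a piece of stream in which frequent labels can be hidden from $\mathcal A$.

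A *block* has $r$ phases and $U$ disjoint groups of labels. Phase $\tau$ has a fixed multiplicity $w_\tau\ge1$, and it lists $w_\tau$ copies of each label of each group that is present in that phase.

- In an *off* block, each group $q$ independently chooses a uniform phase $D_q$ and a fair bit $B_q$. It is present in phase $D_q$ if $B_q=1$, and in no other phase.
- An *on* block is the same, except that one uniformly chosen group is present in every phase.

**Lemma 11.** *Fix the parts of the stream before and after a block. Switching the block from off to on changes the output distribution of $\mathcal A$ by at most $5\sqrt{Psr^2/U}$ in total variation.*

*Proof.* This is the information argument for multiparty disjointness. Write $H^2(\mu,\nu)=1-\sum_\omega\sqrt{\mu(\omega)\nu(\omega)}$, so that total variation distance is at most $\sqrt2H$. We use two published facts.

- If $B$ is a fair bit and $Z$ has law $\mu_B$, then $I(B;Z)\ge H^2(\mu_0,\mu_1)$, with information measured in bits [5].
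- Consider a private-coin blackboard protocol whose $r$ players hold one bit each. Let $\Pi_Z$ be the law of the transcript when the players in the set $Z$ hold $1$. Then $H^2(\Pi_\emptyset,\Pi_{[r]})\le4\sum_\tau H^2(\Pi_\emptyset,\Pi_{\{\tau\}})$ [22]. The result is stated there for $r$ a power of two, with constant at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. Adding silent players gives every $r$.

Fix the coins of $\mathcal A$. In each pass, player $\tau$ runs $\mathcal A$ on phase $\tau$ and writes its state. The transcript $\Pi$ has at most $Prs$ bits and determines the output. In an off block the bits $B_q$ are independent given $D=(D_q)_q$, so
$$\sum_qI(B_q;\Pi\mid D)\le Prs.$$

Choose $q$ uniformly, and condition on $q$ and on the phases of the other groups. The bits of those groups are now private coins of the players. Take the input of player $\tau$ to be the presence of group $q$ in phase $\tau$. Since $D_q$ is uniform, the first fact gives
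$$\mathbb E\sum_\tau H^2(\Pi_\emptyset,\Pi_{\{\tau\}})\le\eta,\qquad \eta=Psr^2/U.$$
The off law is therefore within $\sqrt{2\eta}$ of $\mathbb E\,\Pi_\emptyset$. By the second fact, the on law $\mathbb E\,\Pi_{[r]}$ is within $\sqrt{8\eta}$ of $\mathbb E\,\Pi_\emptyset$. ∎

The decoder will reconstruct the part of the frequency vector that the sample reveals, append off blocks, and run $\mathcal A$. We show that the missing part can be supplied by switching some blocks on. Assume the window is nonempty.

**Parameters.** Let $d_0=0$, $d_1=1$ and $d_{j+1}=\lceil(1+\varepsilon)d_j\rceil$ for $j\ge1$. Stop at the first index $L$ with $d_L\ge m$, so that $L=O(\varepsilon^{-1}\log m)$. For $1\le j\le L$ put
$$N_j=N(d_j),\qquad N_j^+=N(d_{j-1}+1),\qquad \Phi_j=Q(d_j)/d_j^2 .$$
Then $N_{j+1}^+\le N_j\le N_j^+$, and $\Phi_j$ is nonincreasing. For large absolute constants $C_1$ and $C_2$, set
$$\Gamma=L(1+\lfloor\log_2m\rfloor),\qquad K=\frac{C_1PsL\Gamma^3}{\varepsilon\delta^2},\qquad k=\Big\lceil\frac{C_2KL}{\varepsilon^4\delta}\Big\rceil .$$

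**Step 1: estimates from the sample.** Let $\hat\Phi_j$ be the estimator (2) for $g(c)=\min\{c,d_j\}^2/d_j^2$. By Theorem 2, its variance is at most $352\Phi_j^2/k$. Also let
$$\hat N_j=\frac1{d_j-d_{j-1}}\sum_{i:\,d_{j-1}<c_i\le d_j}\hat S_i .$$
The contributions of different labels to $\hat N_j$ are nonnegative and uncorrelated. The contribution of $v$ has mean at most $1$. Its mean is exactly $1$ if $f_v\ge d_j$, and it vanishes if $f_v\le d_{j-1}$. Since $d_j-d_{j-1}\ge\varepsilon d_j/2$, its variance is at most $352\Phi_j/(\varepsilon^2k)$.

Apply Chebyshev's inequality to $\hat\Phi_j$, to $\hat N_j$, and to the part of $\hat N_j$ coming from labels with $f_v\ge d_j$. With probability at least $1-\delta/2$, for all $j$,
$$\frac{\Phi_j}2\le\hat\Phi_j\le2\Phi_j,\qquad N_j-\frac\varepsilon4\sqrt{\frac{N_j\Phi_j}{2K}}\le\hat N_j\le N_j^++\frac\varepsilon4\sqrt{\frac{N_j^+\Phi_j}{2K}}. \tag{6}$$
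Until the last paragraph of the proof, fix a sample that satisfies (6).

**Step 2: visible and hidden parts.** The decoder rounds $\hat N_j$ to a nearest integer $\tilde N_j$ and computes
$$\Theta_j=\Big\lfloor\min_{l\le j}\hat\Phi_l/K\Big\rfloor,\qquad n_j=\max_{l\ge j}\,(\tilde N_l-\Theta_l)_+ .$$
Both sequences are nonincreasing. By (6), $\Theta_j\le2\Phi_j/K$ and $\Theta_j+1\ge\Phi_j/(2K)$.

For the analysis, let $N_j^*$ be the integer in $[N_j,N_j^+]$ nearest to $\tilde N_j$. This sequence is nonincreasing because $N_{j+1}^+\le N_j$. Rounding at most doubles the distance to an integer, so (6) gives
$$|\tilde N_j-N_j^*|\le\frac\varepsilon2\sqrt{N_j^*(\Theta_j+1)}. \tag{7}$$

Put $n_j^*=\max_{l\ge j}(N_l^*-\Theta_l)_+$ and $h_j=N_j^*-n_j^*$, and set all sequences to $0$ at index $L+1$. Then $h_j=\min\{\Theta_j,\ N_j^*-n_{j+1}^*\}$. Both terms of this minimum are at least $h_{j+1}$, so
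$$0\le h_{j+1}\le h_j\le\Theta_j. \tag{8}$$

The numbers $(\tilde N_l-\Theta_l)_+$ and $(N_l^*-\Theta_l)_+$ can differ only if $\max\{\tilde N_l,N_l^*\}\ge\Theta_l+1$. In that case (7) forces $\Theta_l+1\le4N_l^*$, and so they differ by at most $\varepsilon N_l^*$. Hence $|n_j-n_j^*|\le\varepsilon N_j^*$, which gives
$$(1-\varepsilon)N_j\le n_j+h_j\le(1+\varepsilon)N_j^+. \tag{9}$$

**Step 3: the visible part is large enough to hide the rest.** Let $\iota(j)$ maximize $n_ld_l^2$ over $1\le l\le j$. We claim that
$$n_{\iota(j)}\,d_{\iota(j)}^2\ge Q(d_j)/(8L). \tag{10}$$
Since $d_{l+1}\le2d_l$ for $l\ge1$, we have $Q(d_j)\le4\sum_{l\le j}N_ld_l^2$. So some $l\le j$ has $N_ld_l^2\ge Q(d_j)/(4L)$.

For this $l$ we have $\Phi_l\le4LN_l$, and therefore $h_l\le\Theta_l\le8LN_l/K\le N_l/4$. Now (9) gives $n_l\ge N_l/2$, which proves (10).

**Step 4: the synthetic stream.** For each $j$, the decoder first lists $n_j-n_{j+1}$ fresh labels, $d_j$ times each.

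It then appends one independent off block, on fresh labels, for every pair $(j,b)$ with $b\ge0$ and $2^b\le\Theta_j$. There are at most $\Gamma$ such pairs. With $\iota=\iota(j)$, the block has
$$r=\lceil d_j/d_\iota\rceil\ \text{ phases},\qquad U=\Big\lfloor\frac{\varepsilon n_\iota}{\Gamma2^b}\Big\rfloor\ \text{ groups of }2^b\text{ labels}.$$
Its multiplicities are at most $d_\iota$ and sum to $d_j$. The decoder runs $\mathcal A$ on this stream and returns the result.

By (10),
$$2^b\le\frac{2\Phi_j}K\le\frac{16Ln_\iota d_\iota^2}{Kd_j^2}.$$
Since $r\le2d_j/d_\iota$, it follows that $U\ge\varepsilon Kr^2/(128L\Gamma)$. By Lemma 11 and the choice of $K$, switching one block on changes the output law by at most $\delta/(2\Gamma)$. Switching any set of blocks on, one at a time, changes it by at most $\delta/2$.

**Step 5: the comparison stream.** For each $j$, switch on the blocks $(j,b)$ given by the binary expansion of $h_j-h_{j+1}$. These blocks exist by (8). Let $N'$ be the tail count of the resulting stream, and take $x\in(d_{j-1},d_j]$.

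The initial labels contribute $n_j$ to $N'(x)$, and the chosen groups of the on blocks contribute $h_j$. The other labels of a block have frequency at most $d_\iota$. They contribute only if $\iota\ge j$, and then number at most $\varepsilon n_\iota/\Gamma\le\varepsilon n_j/\Gamma$. By (9),
$$(1-\varepsilon)N_j\le N'(x)\le(1+\varepsilon)^2N_j^+ .$$

Every integer that is at least $(1+\varepsilon)x$ is at least $d_j$, so $N_j\ge N((1+\varepsilon)x)$. Also $x/(1+\varepsilon)\le d_{j-1}+1$, so $N_j^+\le N(x/(1+\varepsilon))$. This proves (3) for $x\le d_L$. For $x>d_L$, both $N'(x)$ and $N((1+\varepsilon)x)$ vanish.

The upper bound in (3) also holds when fewer blocks are on. Every stream in the argument therefore has length at most $(1+\varepsilon)^3m\le2m$. It uses at most $(1+\varepsilon)n_1\le2m$ labels, so it is a legal input for $\mathcal A$.

Finally, if (6) fails, take the comparison stream to be the window itself, relabeled. The decoder may return anything if its synthetic stream is illegal. This case adds at most $\delta/2$ to the distance. ∎

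### Proof of Corollary 7

The sum of the $l$ largest frequencies equals $\int_0^\infty\min\{l,N(x)\}\,dx$. Under (3), this sum changes by a factor between $(1-\varepsilon)/(1+\varepsilon)$ and $(1+\varepsilon)^3$, for every $l$. Symmetric norms are monotone under weak majorization, so the norm changes by a factor in the same range. Apply Theorem 6 with $\delta=1/10$. ∎

### Proof of Theorem 8

*Upper bound.* Use an approximately min-wise hash function of small constant error, which takes $O(\log m)$ bits [18]. The label with the smallest hash value is recognized from its first occurrence, so the parity of its frequency can be tracked. A constant number of repetitions suffices.

*Lower bound.* Take an even $d=\Theta(m^{1/3})$. Cohort $0$ has $d^2$ labels, half of them *marked*. Cohorts $1,\dots,d$ have $d$ labels each. In the first case the odd cohorts are marked. In the second case the even cohorts $2,4,\dots,d$ are marked.

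For $r=0,\dots,d$, round $r$ lists cohorts $0,\dots,r$ in uniformly random order. A final round lists the $d^2$ marked labels in random order. The length is $O(d^3)$. The fraction of labels with odd frequency is $3/4$ in the first case and $1/4$ in the second.

Suppose the algorithm stores at most $R\le d/10$ labels. We strengthen it in two ways. Throughout a round it recognizes all labels held at the start of that round. At the end of the round it may keep any $R$ labels from the round.

In rounds $0,\dots,d$ it then observes only the positions of the labels it holds. These positions are uniformly random, whatever the labels are. Its observations and decisions therefore have the same law in both cases. Conditionally on them, the newly kept labels of each round are a uniform sample, without replacement, from the labels of that round not held at its start.

Reveal the kept labels in the order in which they were acquired. Each round has at least $d^2$ labels, and its numbers of marked and unmarked labels differ by at most $d$. Each draw excludes at most $2R$ labels. Given all earlier draws, the probability that the next label is marked is therefore within
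$$\frac{d+2R}{2(d^2-2R)}\le\frac1d$$
of $1/2$. So in either case, the marks of the labels held after round $d$ are within total variation distance $R/d$ of independent fair bits.

The law of the observations in the final round depends only on those marks. The two cases are thus at distance at most $2R/d\le1/5$, whereas success probability $2/3$ requires distance at least $1/3$. ∎
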